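\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\Var}{\operatorname{Var}_{\mathbb{Q}}}
\newcommand{\eps}{\epsilon}
\newcommand{\db}{\bar d}
\newcommand{\vd}{v^{\Delta}}

\title{Path-ZVA revisited: a short proof of bounded and vanishing relative error for highly reliable Markovian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the efficiency of Path-ZVA, the importance sampling scheme of Reijsbergen, de Boer, Scheinhardt and Juneja for Markov chains whose transition probabilities scale as powers of a small parameter $\eps$. Their main result is that one version of the scheme has bounded relative error and the other has vanishing relative error. The original proof sums over the paths of each order in $\eps$, and relies on a separate estimate of the total probability of each order. We consider only the number of biased steps in a simulation run. The likelihood ratio grows at most exponentially in this number, and the number has a geometric tail whose ratio tends to zero. This gives one inequality, from which both properties follow under the original assumptions. We also recover the bounded normal approximation property and obtain an explicit variance bound for fixed $\eps$.
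\end{abstract}

\section{Introduction}

A highly reliable system fails so seldom that ordinary simulation is of little use for estimating its failure probability. Importance sampling addresses this by steering the simulation towards failure and weighting each run by a likelihood ratio. A few unlikely runs with large weights can still ruin the variance, so a scheme needs a proof that its relative error stays under control as failures become rarer.

Reijsbergen, de Boer, Scheinhardt and Juneja \cite{RBSJ} proposed such a scheme, Path-ZVA, for highly reliable Markovian systems (HRMSs). It is a Zero Variance Approximation (ZVA) built from shortest paths in a finite part of a possibly infinite state space. The version ZVA-$\db$ uses only the orders of magnitude of these paths and has Bounded Relative Error (BRE). The version ZVA-$\Delta$ uses their probabilities and has Vanishing Relative Error (VRE).

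In this paper we give a simpler proof of these results. It rests on three observations about the number $m$ of steps for which a run is biased.
\begin{enumerate}
\item \emph{The likelihood ratio telescopes.} It is at most $R^m$ times a factor that does not depend on the run, where $R$ is bounded. For ZVA-$\Delta$, $R$ tends to one.
\item \emph{Runs are short.} Each biased step follows a shortest path with probability tending to one, and shortest paths do not repeat states. So $m$ has a geometric tail whose ratio tends to zero.
\item \emph{The shortest paths bound the failure probability from below.} Nothing else needs to be known about that probability.
\end{enumerate}
No result from the literature is used beyond elementary probability.

Section~\ref{sec:model} fixes the model and compares our argument with earlier ones, and Section~\ref{sec:zva} defines the scheme. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:explicit} derives a non-asymptotic bound, Section~\ref{sec:example} shows that the rate we obtain is sharp, and Section~\ref{sec:concl} concludes.

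\section{Model \& Preliminaries}\label{sec:model}

\subsection{Model setting}

We work in the setting of \cite{RBSJ}. A discrete-time Markov chain $X_0,X_1,\dots$ on a countable set $\mathcal X$ starts in a state $s$. It has an absorbing goal state $g$ and an absorbing taboo state $t$, and these three states are distinct. We write $f=\Theta(h)$ if $f/h$ has a finite positive limit as $\eps\downarrow0$, and $f=O(h)$ if $f/h$ is bounded for small $\eps$. Each transition probability $p_{xz}$ is either identically zero or satisfies
\[
p_{xz}=\Theta(\eps^{r_{xz}})\quad\text{for an integer } r_{xz}\ge0 .
\]

A \emph{path} $\omega$ is a finite sequence of states joined by transitions of non-zero probability. Its probability $\P(\omega)$ is the product of the $p_{xz}$ along it, and its \emph{order} is the sum of the $r_{xz}$. Let $\Phi$ be the set of paths from $s$ that end at their first visit to $g$. The quantity to be estimated is
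\[
\pi=\sum_{\omega\in\Phi}\P(\omega).
\]
Let $d(s,x)$ be the least order of a path from $s$ to $x$, with $\min\emptyset=\infty$. We assume $d(s,g)<\infty$, since otherwise $\pi=0$.

\subsection{Simulation}

Importance sampling generates a run under another measure $\Q$ and returns
\[
Z=L\cdot\mathbf 1_\Phi ,
\]
where $\mathbf 1_\Phi$ indicates that the run reaches $g$, and $L=\P(\omega)/\Q(\omega)$ is the likelihood ratio of the path $\omega$ that it follows. If $\Q(\omega)>0$ for all $\omega\in\Phi$, then $\E Z=\pi$. The estimator has BRE if $\Var Z/\pi^2=O(1)$, and VRE if $\Var Z/\pi^2\to0$. It has the Bounded Normal Approximation (BNA) property if
\begin{equation}\label{eq:bna}
\frac{\E|Z-\pi|^3}{(\Var Z)^{3/2}}=O(1).
\end{equation}
In \cite{RBSJ} the notation $O(1)$ also presumes that a limit exists. We do not assume this: Theorem~\ref{th:bna} proves it for both ratios.

\subsection{Related work}\label{sec:related}

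Shahabuddin \cite{Sha} proved BRE for balanced failure biasing in HRMSs without high-probability cycles, and Tuffin \cite{Tuf} introduced BNA. L'Ecuyer, Blanchet, Tuffin and Glynn \cite{LBTG} studied bounded and vanishing relative moments and gave Lyapunov conditions for them. L'Ecuyer and Tuffin \cite{LT} gave conditions under which ZVA has BRE or VRE in HRMSs. As \cite{RBSJ} points out, their result does not apply directly to Path-ZVA. The scheme treats the boundary of the explored region as certain failure, which may be very far from the truth.

The only earlier proof we know for Path-ZVA is that of \cite[Section~4]{RBSJ}, which builds on the thesis \cite{Rei}. It groups the paths by their order $r$ and compares each with its truncation at the boundary. It bounds the likelihood ratio in group $r$ by $c^r\eps^{d(s,g)}$. It then needs an estimate of the total probability of group $r$, with enough control of the dependence on $r$ to sum over all groups. For this step it refers to a geometric series argument in \cite{LT} and \cite{Rei}. Finally, it obtains VRE by computing the moments again, separately on the dominant and the non-dominant paths.

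Our proof has no groups of paths, so the estimate of their probabilities is not needed. Indeed, we never have to bound a sum of path probabilities under $\P$ from above, other than the finite sum over dominant paths. All remaining paths are handled by a union bound and the Markov property under $\Q$. Both BRE and VRE are then read off from the same inequality.

The tools are known. The telescoping product is standard for ZVA and appears in \cite{RBSJ}. The `slack' of Section~\ref{sec:proof} is the reduced cost used in shortest path algorithms \cite{Joh}. Variance bounds near the zero-variance measure were given by Kollman, Baggerly, Cox and Picard \cite{KBCP} and by Awad, Glynn and Rubinstein \cite{AGR}. The closest in method is Meester \cite[Lemmas~3 and~4]{Mee}, who also combines an exponential bound on a likelihood ratio with a geometric tail for the run length. There the chain and the tail ratio are fixed, and the approximation must be uniformly close to the exact solution. Here the tail ratio tends to zero, and the approximation is compared only with its own one-step average. This is what lets us treat both the crude approximation of ZVA-$\db$ and the wrong boundary values.

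\section{The Path-ZVA Measure}\label{sec:zva}

Following \cite{RBSJ}, define the explored region and its boundary by
\[
\Lambda=\{x: d(s,x)\le d(s,g)\},\qquad
\Gamma=\{z\notin\Lambda: p_{xz}>0\text{ for some }x\in\Lambda\}.
\]
We make the two standing assumptions of that paper.
\begin{itemize}
\item[(A1)] The sets $\Lambda$ and $\Gamma$ are finite.
\item[(A2)] There is no high-probability cycle, i.e., no cycle of order zero, in $\Lambda\setminus\{g,t\}$.
\end{itemize}
If a model has such cycles, the pre-processing of \cite{RBSJ} removes them first. The theorems, there as here, concern the resulting chain.

Let $T=(\Gamma\cup\{g\})\setminus\{t\}$. An \emph{exit path} is a path whose last state is in $T$ and whose other states are in $\Lambda\setminus\{g,t\}$. For $x\in\Lambda\cup\Gamma$, let $\db(x)$ be the least order of an exit path from $x$. The exit paths attaining this order are called \emph{dominant}. They form a set $\Delta(x)$, and we put
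\[
\vd(x)=\sum_{\omega\in\Delta(x)}\P(\omega).
\]
On $T$ we have $\db=0$ and $\vd=1$, because of the path with no steps. In \cite{RBSJ}, exit paths ending in $\Gamma$ are extended to $g$ by an artificial step of probability one. This changes neither orders nor probabilities, so our $\db(x)$ and $\vd(x)$ are their $\db(x,g)$ and $\vd(x)$.

Let
\[
S=\{x\in\Lambda\setminus\{g\}:\db(x)<\infty\},\qquad n=|S|.
\]
A path in $\Phi$, cut at its first visit to $T$, is an exit path. All its states before that visit therefore lie in $S$. In particular, $s\in S$.

Call a function $v$ on $\Lambda\cup\Gamma$ \emph{admissible} if $v(x)=\Theta(\eps^{\db(x)})$ on $S\cup T$, and $v(x)=0$ at the other states, where $\db(x)=\infty$. Given such a $v$, and $\eps$ small enough that $v>0$ on $S\cup T$, the measure $\Q$ uses the transition probabilities
\begin{equation}\label{eq:q}
q_{xz}=\frac{p_{xz}v(z)}{\rho(x)v(x)},\qquad\text{where}\quad
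\rho(x)=\sum_{z\in S\cup T}\frac{p_{xz}v(z)}{v(x)}\qquad(x\in S),
\end{equation}
until the time $m=\min\{i:X_i\in T\}$. From then on it uses the original probabilities. Before time $m$ the chain stays in $S$. Every path in $\Phi$ has positive probability under $\Q$, so $\E Z=\pi$.

ZVA-$\db$ is the choice $v(x)=\eps^{\db(x)}$, with $\eps^\infty=0$, and ZVA-$\Delta$ is the choice $v=\vd$.

\section{Asymptotic Performance of the Estimator}\label{sec:proof}

Lemma~\ref{lm:tight} collects the facts we need about shortest paths, and Lemma~\ref{lm:main} is the moment inequality. The three theorems follow from them.

For a transition of non-zero probability from $x\in S$ to $z\in S\cup T$, define its \emph{slack} by
\[
\sigma_{xz}=r_{xz}+\db(z)-\db(x),
\]
and call it \emph{tight} if $\sigma_{xz}=0$. Since $\db(x)=\min_z(r_{xz}+\db(z))$, slacks are non-negative integers, and at least one tight transition leaves each $x\in S$. For admissible $v$,
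\begin{equation}\label{eq:slack}
\frac{p_{xz}v(z)}{v(x)}=\Theta(\eps^{\sigma_{xz}}).
\end{equation}

\begin{lemma}\label{lm:tight}
\leavevmode
\begin{enumerate}
\item[(a)] An exit path is dominant if and only if all its steps are tight.
\item[(b)] A path of tight steps never repeats a state. Hence each $\Delta(x)$ is finite and $\vd$ is admissible.
\item[(c)] We have $\Delta(s)\subseteq\Phi$ and $\db(s)=d(s,g)$. In particular, $\pi\ge\vd(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The slacks along an exit path from $x$ add up to its order minus $\db(x)$.

(b) The slacks around a cycle add up to its order, which is positive by (A2). So for $x\in S\cup T$, $\vd(x)$ is a finite non-empty sum of terms that are $\Theta(\eps^{\db(x)})$.

(c) Cutting a path of least order in $\Phi$ at its first visit to $T$ shows that $\db(s)\le d(s,g)$. Every path from $s$ to $\Gamma$ has order greater than $d(s,g)$. So the paths in $\Delta(s)$ end in $g$, and their order is $d(s,g)$.
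\end{proof}

\begin{lemma}\label{lm:main}
Let $v$ be admissible, and put
\[
C=\frac{v(s)}{\vd(s)\min_{z\in T}v(z)},\qquad
R=\max\Bigl\{1,\ \max_{x\in S}\rho(x)\Bigr\},\qquad
\delta=n\max_{x\in S}\sum_{z:\,\sigma_{xz}>0}q_{xz}.
\]
Then $C=O(1)$, $R=O(1)$ and $\delta=O(\eps)$. For each real $k\ge1$, and $\eps$ so small that $\delta R^{kn}<1$,
\begin{equation}\label{eq:main}
\frac{\E Z^k}{\pi^k}\ \le\ \frac{\E Z^k}{\vd(s)^k}\ \le\ \frac{C^kR^{kn}}{1-\delta R^{kn}}.
\end{equation}
\end{lemma}

\begin{proof}
Both $v$ and $\vd$ are admissible, so $C=O(1)$. Each $\rho(x)$ is a finite sum of the terms \eqref{eq:slack}, at least one of which is tight, so $\rho(x)=\Theta(1)$. Hence $R=O(1)$ and $q_{xz}=\Theta(\eps^{\sigma_{xz}})$, which gives $\delta=O(\eps)$.

Start the biased chain anywhere in $S$. By the union bound, its first $\min(m,n)$ steps are all tight with probability at least $1-\delta$. In that case $m\le n$, since otherwise $X_0,\dots,X_n$ would be $n+1$ distinct states of $S$ by Lemma~\ref{lm:tight}(b). The Markov property now gives
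\begin{equation}\label{eq:tail}
\Q(m>jn)\le\delta^j,\qquad j=0,1,2,\dots
\end{equation}
In particular, $m$ is almost surely finite. Only the first $m$ steps contribute to the likelihood ratio, so by \eqref{eq:q},
\begin{equation}\label{eq:tele}
Z\le L=\prod_{i=0}^{m-1}\frac{\rho(X_i)v(X_i)}{v(X_{i+1})}
\le\frac{v(s)}{v(X_m)}\,R^m\le C\,\vd(s)\,R^m .
\end{equation}
Splitting according to the events $\{jn<m\le(j+1)n\}$ and using \eqref{eq:tail}, we get
\[
\frac{\E Z^k}{\vd(s)^k}\le C^k\sum_{j\ge0}\delta^jR^{kn(j+1)}=\frac{C^kR^{kn}}{1-\delta R^{kn}}.
\]
The first inequality in \eqref{eq:main} is Lemma~\ref{lm:tight}(c).
\end{proof}

\begin{theorem}\label{th:bre}
If $v$ is admissible, then $\E Z^k/\pi^k=O(1)$ for every real $k\ge1$. In particular, the estimator has BRE.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:main} is $O(1)$. Take $k=2$ for BRE.
\end{proof}

\begin{theorem}\label{th:vre}
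If $v=\vd$, then $\E Z^k/\pi^k=1+O(\eps)$ for every real $k\ge1$. In particular, the estimator has VRE, with $\Var Z/\pi^2=O(\eps)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:tight}(a), the dominant paths from $x\in S$ are exactly the tight steps from $x$ followed by a dominant path. Thus
\[
\vd(x)=\sum_{z:\,\sigma_{xz}=0}p_{xz}\vd(z).
\]
So the tight terms of $\rho(x)$ add up to $1$, and the others are $O(\eps)$ by \eqref{eq:slack}. Hence $R=1+O(\eps)$. Also $C=1$, so the right-hand side of \eqref{eq:main} is $1+O(\eps)$. The left-hand side is at least $1$ by Jensen's inequality.
\end{proof}

\begin{theorem}\label{th:bna}
If $v$ is admissible, then $\E Z^k=\Theta(\eps^{k\,d(s,g)})$ for every real $k\ge1$, so $\Var Z/\pi^2$ has a finite limit. If the estimator does not have VRE, then it has BNA, and the ratio in \eqref{eq:bna} converges.
\end{theorem}

\begin{proof}
Let $Y=Z/\vd(s)$. All its moments are $O(1)$ by \eqref{eq:main}. Let $B$ be the event that the run is not one of the finitely many paths in $\Delta(s)$. The argument for \eqref{eq:tail}, together with Lemma~\ref{lm:tight}, shows that $\Q(B)\le\delta$. By the Cauchy--Schwarz inequality, $\E(Y^k\mathbf 1_B)\le(\delta\,\E Y^{2k})^{1/2}\to0$, so
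\[
\E Y^k=\sum_{\omega\in\Delta(s)}\Q(\omega)Y(\omega)^k+o(1).
\]
For $\omega\in\Delta(s)$ all steps are tight, so $\Q(\omega)=\Theta(1)$ and $Y(\omega)=\P(\omega)/(\Q(\omega)\vd(s))=\Theta(1)$. Hence $\E Y^k=\Theta(1)$. This is the first claim, as $\vd(s)=\Theta(\eps^{d(s,g)})$.

The variable $|Y-\E Y|^3$ also has a bounded second moment, and it converges on each $\omega\in\Delta(s)$. By the same splitting, its expectation converges. If VRE fails, the limit of $\Var Y$ is positive. Then $\E|Y-\E Y|^3/(\Var Y)^{3/2}$, which equals the ratio in \eqref{eq:bna}, has a finite limit.
\end{proof}

\begin{corollary}
The relative error is bounded for ZVA-$\db$ and vanishes for ZVA-$\Delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:bre} to the admissible function $\eps^{\db(x)}$, and Theorem~\ref{th:vre} to $\vd$.
\end{proof}

\section{An Error Bound for Fixed $\eps$}\label{sec:explicit}

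For ZVA-$\Delta$, the same reasoning bounds the variance in terms of a single number, which depends only on the transitions leaving $S$. This section is not needed for the results above.

\begin{proposition}
Let $v=\vd$, let $\ell\le n$ be the largest number of steps in a dominant path from a state of $S$, and put $a=R^\ell$. If $a<(1+\sqrt5)/2$, then
\[
\frac{\Var Z}{\pi^2}\le\frac{a^2-1}{1+a-a^2}.
\]
\end{proposition}

\begin{proof}
Let $x\in S$. Telescoping as in \eqref{eq:tele} shows that the biased chain started at $x$ follows a given $\omega\in\Delta(x)$ with probability at least $\P(\omega)/(a\,\vd(x))$. Summing over $\Delta(x)$, we see that it reaches $T$ within $\ell$ steps with probability at least $1/a$. So $G=\lceil m/\ell\rceil$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $1/a$. By \eqref{eq:tele} and Lemma~\ref{lm:tight}(c), $Z\le\pi a^G$. Therefore
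\[
\frac{\E Z^2}{\pi^2}\le\sum_{j\ge1}a^{2j}\,\frac1a\Bigl(1-\frac1a\Bigr)^{j-1}=\frac{a}{1+a-a^2},
\]
and subtracting $1$ gives the claim.
\end{proof}

\section{Illustrative Example}\label{sec:example}

Take four states $s,z,g,t$, with
\[
p_{sg}=\eps,\qquad p_{sz}=\eps^2,\qquad p_{st}=1-\eps-\eps^2,\qquad p_{zt}=1 .
\]
Then $S=\{s\}$, $\Gamma=\{z\}$ and $\pi=\vd(s)=\eps$. Note that $\vd(z)=1$ although $g$ cannot be reached from $z$. A proof therefore cannot assume that $v$ has the order of the true hitting probability in every state.

Under ZVA-$\Delta$, the variable $Z/\pi$ equals $1+\eps$ with probability $1/(1+\eps)$, and is zero otherwise. Hence $\Var Z/\pi^2=\eps$, so the rate in Theorem~\ref{th:vre} cannot be improved. The ratio in \eqref{eq:bna} is $\Theta(\eps^{-1/2})$, so the exclusion of VRE in Theorem~\ref{th:bna} cannot be dropped.

\section{Conclusions}\label{sec:concl}

The BRE, VRE and BNA theorems for Path-ZVA all follow from inequality \eqref{eq:main}, which combines a telescoping product with a tail bound on the number of biased steps. The absence of high-probability cycles is used once, to show that tight steps never revisit a state. The behaviour of the chain beyond $\Gamma$ enters the estimates only through $\mathbf 1_\Phi\le1$. The advantage of ZVA-$\Delta$ over ZVA-$\db$ is that it makes $C=1$ and $R=1+O(\eps)$, where ZVA-$\db$ guarantees only that they are bounded.

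Our bounds use the worst state of $S$ at every step, so they may be pessimistic for large models at moderate values of $\eps$. It would be useful to compare them with the variances observed on benchmark models.

\begin{thebibliography}{10}

\bibitem{AGR}
H.~P. Awad, P.~W. Glynn and R.~Y. Rubinstein.
Zero-variance importance sampling estimators for Markov process expectations.
\emph{Mathematics of Operations Research} 38(2):358--388, 2013.

\bibitem{Joh}
D.~B. Johnson.
Efficient algorithms for shortest paths in sparse networks.
\emph{Journal of the ACM} 24(1):1--13, 1977.

\bibitem{KBCP}
C.~Kollman, K.~Baggerly, D.~Cox and R.~Picard.
Adaptive importance sampling on discrete Markov chains.
\emph{Annals of Applied Probability} 9(2):391--412, 1999.

\bibitem{LBTG}
P.~L'Ecuyer, J.~H. Blanchet, B.~Tuffin and P.~W. Glynn.
Asymptotic robustness of estimators in rare-event simulation.
\emph{ACM Transactions on Modeling and Computer Simulation} 20(1), 2010.

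\bibitem{LT}
P.~L'Ecuyer and B.~Tuffin.
Approximating zero-variance importance sampling in a reliability setting.
\emph{Annals of Operations Research} 189:277--297, 2011.

\bibitem{Mee}
L.~E. Meester.
Exponential convergence of adaptive importance sampling estimators for Markov chain expectations.
arXiv:1806.03029, 2018.

\bibitem{Rei}
D.~Reijsbergen.
\emph{Efficient Simulation Techniques for Stochastic Model Checking}.
PhD thesis, University of Twente, 2013.

\bibitem{RBSJ}
D.~Reijsbergen, P.-T. de~Boer, W.~Scheinhardt and S.~Juneja.
Path-ZVA: general, efficient and automated importance sampling for highly reliable Markovian systems.
arXiv:1806.11255, 2018.

\bibitem{Sha}
P.~Shahabuddin.
Importance sampling for the simulation of highly reliable Markovian systems.
\emph{Management Science} 40(3):333--352, 1994.

\bibitem{Tuf}
B.~Tuffin.
Bounded normal approximation in simulations of highly reliable Markovian systems.
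\emph{Journal of Applied Probability} 36(4):974--986, 1999.

\end{thebibliography}

\end{document}
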